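\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Counting the levels of the hierarchical map equation in networks without communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hierarchical map equation chooses its own number of levels, and this number is commonly read as a measure of how hierarchical a network is. Such a reading requires knowing what the method chooses when there is no hierarchy to find. We show that the answer is governed by iterated logarithms. In every connected network with $N$ nodes and bounded degrees, every global optimum has at least $\log^{*}N-O(1)$ levels, so no such network remains flat as it grows. In a random $d$-regular network, the typical depth passes through a cascade of sharp transitions: a second level appears at $d\simeq\log_2N$, a third at $d\simeq\log_2\log_2N$, and so on. For fixed $d\ge3$, the optimal description length is $(1-2/d)(\log_2N+2\log^{*}N)+O(1)$ bits. Although the extra levels reflect no organization, each of them relaxes the resolution limit by one logarithm. With $D$ levels and randomly interconnected cliques, the number of links that a clique needs in order to be resolved is asymptotically one half of the $(D-1)$-fold logarithm of the cut size.
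\end{abstract}

\maketitle

\section{Introduction}

The map equation identifies communities by compressing the description of a random walk \cite{RB08}. Its hierarchical version allows modules to be nested to any depth and keeps a level only if that level shortens the description \cite{RB11}. Kawamoto and Rosvall \cite{KR} showed why this freedom matters for the resolution limit \cite{FB}. They estimated that the two-level method merges modules of $l$ links when $4^{l}/(l+1)\lesssim C$, where $C$ is the cut size, and that the multilevel method escapes this limit when the network has a pronounced nested structure. Without such a structure, they expected the two-level limit to remain. This raises a question: on a network with no nested structure, how many levels does the hierarchical map equation actually use?

To see why the answer need not be one or two, consider a sparse random network. We can cut it into connected pieces and thereby keep about one link per node out of the expensive index codebook. Each piece forgoes one such link, at a price of about $\log N$ bits, so the pieces should have at least of order $\log N$ nodes. But then each piece is itself a large sparse network, and it pays to cut it into pieces of about $\log\log N$ nodes. The process ends only when the saving falls below the cost of a new set of exit codewords, which is set by the degree. In this paper, we prove that this construction is essentially optimal on random regular networks, and that no connected network of the same size and degree has an optimum with substantially fewer levels.

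For modularity, the response to random networks is well understood \cite{GSA,MS18,MS20}, and the device of cutting up a spanning tree is used in Ref.~\cite{MS18}. For the map equation, there are numerical tests on random graphs \cite{LF} and regularized variants that counter overfitting in sparse networks \cite{SER}. The analytical results that we know of concern special families of partitions: the two-level overpartitioning of cycles and tori \cite{SLB}, the logarithmic scale of modules arranged in a ring \cite{Sun}, and the resolution limit of a single-trajectory variant \cite{Kaw}. That large and sparse networks tend to receive deep hierarchies was observed in Refs.~\cite{RB11,KR}. The closest calculation is the treatment of a ring of cliques in the Appendix of Ref.~\cite{KR}. There, the branching numbers of consecutive levels obey an exponential recursion, and the solution settles near its fixed point. That recursion suggested the towers of exponentials that appear below. Our results concern global minima and assume no symmetry of the hierarchy.

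\section{The hierarchical map equation}

We consider connected, simple, undirected, unweighted networks with $N\ge3$ nodes and $M$ links. Logarithms are in base 2, and $\langle\cdot\rangle$ is the average over nodes. We write
\begin{equation}
\lambda_0(y)=y,\qquad \lambda_{k+1}(y)=\max\{1,\log\lambda_k(y)\},\qquad \lambda_k=\lambda_k(N),
\end{equation}
and $\log^*y$ for the least $k$ with $\lambda_k(y)=1$.

A \emph{module tree} is a rooted tree whose leaves are the nodes and whose root has at least two children. Its inner vertices, the root included, are the modules. It is a \emph{hierarchy} if the children of each module are either all modules or all nodes; in the latter case the module is \emph{finest}. The map equation is minimized over hierarchies, and \emph{optimal} always refers to a global minimum. General module trees serve only as a tool. The depth $h_\alpha$ of node $\alpha$ is the number of modules that contain it, and the number of levels is the largest depth. Thus one level means no partition, and two levels mean an ordinary partition.

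For a module $u$, let $n_u$ be its number of nodes, $i_u$ its number of internal links, $b_u$ the number of links that leave it, and $c_u$ the number of links between different children of $u$. For a node, $b_\alpha$ is the degree. The codebook of $u$ uses its exit codeword at rate $b_u/2M$ and the codeword of a child $v$ at rate $b_v/2M$. These rates sum to $(b_u+c_u)/M$. The description length $L$ is the sum of the entropies of the codebooks, weighted by their total rates \cite{RB11}. Expanding the entropies and using $\sum_uc_u=M$ gives
\begin{equation}
L=\frac{F}{M}+1-\frac1{2M}\sum_\alpha b_\alpha\log b_\alpha,\qquad
F=\sum_u\bigl[b_u+\cL(b_u,c_u)\bigr], \label{F}
\end{equation}
where, as in Ref.~\cite{KR},
\begin{equation}
\cL(b,c)=(b+c)\log(b+c)-b\log b=\int_0^c\log[\e(b+y)]\,dy. \label{int}
\end{equation}
Minimizing $L$ is therefore the same as minimizing $F$. For $0\le X\le c$, Eq.~(\ref{int}) gives
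\begin{gather}
c\log(\e b)\le\cL(b,c)\le c\log[\e(b+c)], \label{L1}\\
X\log(b+c)\le\cL(b,c)-\cL(b,c-X)\le X\log[\e(b+c)]. \label{L2}
\end{gather}

We need three kinds of update. First, we can \emph{insert} new modules $v$ below $u$, each containing a group of children of $u$. Let $B=\sum_vb_v$ and $X=\sum_vc_v\ge1$, and suppose that $b_v+c_v\le Y$ for each $v$. By Eqs.~(\ref{L1}) and (\ref{L2}), $F$ changes by at most $B+X\log[\e Y/(b_u+c_u)]$. If we start from an optimal hierarchy and the result is a hierarchy, it follows that
\begin{equation}
b_u+c_u\le \e Y\,2^{B/X}. \label{insert}
\end{equation}

Second, we can \emph{dissolve} a module $u$ by handing its children to its parent. If the parent is the root, the same inequalities show that
\begin{equation}
F_{\rm after}-F_{\rm before}\le-b_u+c_u\log(M/b_u)\le-b_u+i_u\log(M/b_u). \label{dissolve}
\end{equation}

Third, we can \emph{move the root}. Each edge of the module tree splits the nodes in two, and the rates in a codebook are proportional to the cut sizes of the tree edges that meet at its module. Hence $L$ does not depend on which module is the root, although the depths do. To remove this ambiguity, we \emph{center} the tree: as long as a child of the root has more than $N/2$ nodes, we make that child the root. Each step lowers $\langle h_\alpha\rangle$, and at the end every module except the root has at most $N/2$ nodes.

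\section{The least number of levels}\label{sec:least}

We first bound the number of levels from below for an arbitrary network with degrees at most $\Delta$. We use the standard fact that a connected set of at least $s$ nodes can be cut into connected pieces with between $s$ and $\Delta s$ nodes. To see this, root a spanning tree at one of its leaves and repeatedly detach a minimal branch with at least $s$ nodes. Such a branch has at most $1+(\Delta-1)(s-1)$ nodes. The fewer than $s$ nodes that remain join the last piece.

Take an optimal hierarchy with $h$ levels. By Eq.~(\ref{int}), $\cL(b+b',c+c')\ge\cL(b,c)+\cL(b',c')$. Replacing a finest module by its connected components therefore does not increase $F$. It changes no depth, so we may assume that all finest modules are connected.

Let $u$ be a finest module with $n>\Delta^2$ nodes. Cut it into connected pieces with between $\Delta$ and $\Delta^2$ nodes, and insert them as submodules. Then $X\ge n-n/\Delta$, $B\le\Delta n-2X$, and we can take $Y=\Delta^3$. Thus $B/X\le\Delta^2/(\Delta-1)-2\le\Delta$, and Eq.~(\ref{insert}) gives $n-1\le c_u\le\e\Delta^32^\Delta$. Every finest module consequently has at most $3\Delta^32^\Delta$ nodes.

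Next, let $u$ be a module whose children are modules of at most $\tau$ nodes each. We have $c_u\ge1$. For the root this follows from connectedness, and dissolving any other module with $c_u=0$ would lower $F$ by $b_u>0$. If $u$ has at least three children, group two adjacent ones. With $B\le Y=2\Delta\tau$, Eq.~(\ref{insert}) bounds the number of children by $b_u+2c_u\le4\e\Delta\tau4^{\Delta\tau}$. This last bound also holds if there are fewer than three children. Hence
\begin{equation}
8\Delta n_u\le32\e(\Delta\tau)^24^{\Delta\tau}\le2^{8\Delta\tau}.
\end{equation}
Put $y_1=24\Delta^42^\Delta$ and $y_{j+1}=2^{y_j}$. By induction, a module whose own subtree has at most $j$ levels satisfies $8\Delta n_u\le y_j$. Applying this to the root and taking $h$ logarithms, we find that \emph{in every connected network with degrees at most $\Delta$, the number of levels $h$ of every optimal hierarchy satisfies}
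\begin{equation}
\lambda_h(N)\le\Delta+4\log\Delta+5. \label{universal}
\end{equation}
In particular, $h\ge\log^*N-\log^*\Delta-2$. For a given $\Delta$, only finitely many connected networks have a two-level optimum, and the same is true for any other fixed number of levels.

\section{The number of levels in random networks}\label{sec:random}

We now let the network be uniformly random among the simple $d$-regular networks on $N$ nodes, where $dN$ is even and $3\le d\le(\log N)^2$. Let $L_D$ be the least description length among hierarchies with at most $D$ levels, and define
\begin{equation}
\psi(k)=(d-2)(k-1)+\lambda_k .
\end{equation}
The two terms correspond to the two costs in the Introduction. Each level of treelike modules has about $d-2$ exits per node, and $\lambda_k$ is the logarithm of the size of the finest modules when $k$ levels are used.

The following statements hold together with probability tending to one as $N\to\infty$. The implied constants are absolute, and the proofs are in Secs.~\ref{A:node}--\ref{A:finish} of the Appendix.
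\begin{enumerate}
\item[(a)] \emph{For every $D=1,2,\dots,\infty$,}
\begin{equation}
L_D=\Bigl(1-\frac2d\Bigr)\log N+\frac2d\Bigl[\min_{1\le k\le D}\psi(k)+O(\log d)\Bigr]. \label{length}
\end{equation}
\emph{The upper bound holds for every connected $d$-regular network.}
\item[(b)] \emph{Suppose that $d\ge4$. Let $k^*$ be the least $k$ with $\lambda_k\le d$, and put $\delta=\min\{d-\lambda_{k^*},\lambda_{k^*-1}-d\}$. After centering, every optimal hierarchy satisfies}
\begin{equation}
\bigl\langle|h_\alpha-k^*|\bigr\rangle=O\Bigl(\min\Bigl\{1,\frac{\log d}{\delta}\Bigr\}\Bigr). \label{depth}
\end{equation}
\item[(c)] \emph{If $d\ge\log N+2\log d$, the one-level hierarchy is the only optimum.}
\end{enumerate}

Statement (c) and Eq.~(\ref{universal}) locate the first transition. The network is left undivided when $d\ge\log N+2\log d$, and it is divided when $d<\log N-4\log d-5$. Statement (b) gives the later transitions. Suppose that
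\begin{equation}
\lambda_k+\omega\log d\le d\le\lambda_{k-1}-\omega\log d
\end{equation}
with $\omega$ large. Equation~(\ref{universal}) then forces at least $k$ levels, and Eq.~(\ref{depth}) puts all but a fraction $O(1/\omega)$ of the nodes at depth exactly $k$. The typical depth thus increases by one each time $d$ falls through $\log N,\log\log N,\dots$, within a window of width $O(\log d)$. In this sense, random networks are as flat as Eq.~(\ref{universal}) permits.

For fixed $d$, we have $\min_k\psi(k)=(d-2)\log^*N+O(1)$, because $\lambda_k$ grows like a tower as $k$ decreases from $\log^*N$. Therefore,
\begin{equation}
L_\infty=\Bigl(1-\frac2d\Bigr)\bigl(\log N+2\log^*N\bigr)+O(1),
\end{equation}
whereas $L_2=(1-2/d)\log N+(2/d)\log\log N+O(1)$. The advantage of the multilevel description over the best two-level description diverges, although the network is random.

\section{The resolution limit with a given number of levels}\label{sec:resolution}

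Finally, we ask whether these levels help to resolve real modules. Fix $d\ge3$, and replace each of the $N$ nodes of the random $d$-regular network by a clique with $l$ links. The original links now join cliques and form a cut of size $C=dN/2$. There is one layer of modules and no organization above it. As in Ref.~\cite{KR}, we treat the cliques as units, that is, we consider the hierarchies in which each clique lies within one finest module.

\emph{Fix $D\ge2$ and $\theta>0$, and let $l=[\theta+o(1)]\lambda_{D-1}(N)$. With probability tending to one, in every hierarchy that minimizes $L$ among those with at most $D$ levels, all but $o(N)$ cliques lie in a finest module whose number of cliques minimizes}
\begin{equation}
\phi(s)=\theta\log s+\frac1s,\qquad s=1,2,\dots. \label{phi}
\end{equation}
The proof is in Sec.~\ref{A:cliques} of the Appendix. Over the integers $s\ge2$, the largest value of $(1-1/s)/\log s$ is $1/2$. Hence almost all cliques are resolved if $\theta>1/2$, and almost none if $\theta<1/2$. The resolution limit is
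\begin{equation}
l_c=\Bigl[\frac12+o(1)\Bigr]\underbrace{\log\cdots\log}_{D-1}\,C. \label{limit}
\end{equation}
For $D=2$, this agrees to leading order with the estimate $4^{l_c}/(l_c+1)\simeq C$ of Ref.~\cite{KR}. A third level replaces $\log C$ by $\log\log C$, and every further level applies another logarithm. No nested structure in the network is needed for this improvement.

\section{Conclusion}

We have determined how the hierarchical map equation responds to sparsity alone. Bounded degrees force $\log^*N-O(1)$ levels on every connected network. In random regular networks, the typical depth is the number of logarithms needed to bring $N$ down to the degree. A multilevel solution is therefore not in itself evidence of multilevel organization, and Eqs.~(\ref{length}) and (\ref{depth}) provide a baseline for comparison. The same levels relax the resolution limit according to Eq.~(\ref{limit}).

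Apart from Eq.~(\ref{universal}), the results are asymptotic, and we have not optimized the constants. Since $\log\log N<5$ for $N\le10^9$, we expect the transition at $d\simeq\log N$ to be the one most visible in practice. Equation~(\ref{depth}) controls typical depths, not the deepest branch. It also leaves out $d=3$, where our bound on the saving from cycles within a module matches the cost of an extra level to leading order.

\appendix
\section*{APPENDIX: OPTIMAL HIERARCHIES OF REGULAR NETWORKS}

\subsection{The description length node by node}\label{A:node}

From now on the network is $d$-regular, so that $M=dN/2$ and $b_u=dn_u-2i_u$, and $N$ is sufficiently large. Equation~(\ref{F}) becomes
\begin{equation}
L=\Bigl(1-\frac2d\Bigr)\log N+\frac2d f,\qquad f=\log N+\frac{F-M\log M}{N}.
\end{equation}
For a node $\alpha$ of depth $h$, let $n_1\le\dots\le n_h=N$ be the sizes of the modules that contain it. Put $n_0=1$, and let $\rho_j$ be the value of $i_u/n_u$ for the $j$th of these modules. Define
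\begin{equation}
Z_\alpha=\log n_1+\sum_{j=1}^{h-1}z_j,\qquad
z_j=d-2+(1-\rho_j)\Bigl(2+\log\frac{n_{j+1}}{n_j}\Bigr).
\end{equation}
Let $p(u)$ be the parent of $u$. A link counted in $c_u$ is internal to $u$ and to all its ancestors. Telescoping first for each link and then for each node gives
\begin{align}
\sum_u\Bigl[b_u+c_u\log\frac{dn_u}2\Bigr]
&=M\log M+\sum_{u\ne\text{root}}\Bigl[dn_u-2i_u-i_u\log\frac{n_{p(u)}}{n_u}\Bigr]\nonumber\\
&=M\log M-N\log N+\sum_\alpha Z_\alpha. \label{identity}
\end{align}

If a module spans a tree, then $1-\rho_j=1/n_j$. This leads us to consider, for any real chain $1=n_0\le n_1\le\dots\le n_k=N$, the sum
\begin{equation}
S=\sum_{j=0}^{k-1}\frac1{n_j}\log\frac{n_{j+1}}{n_j}. \label{S}
\end{equation}
We claim that
\begin{equation}
S\ge\lambda_k-2,\qquad\text{and}\qquad S\ge\frac{\lambda_{k-1}}{n_1}-2\quad\text{if }k\ge2. \label{tower}
\end{equation}
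Put $\sigma=S-\log n_1\ge0$ and $\beta=2\sigma+4$, so that $\log\beta\le\sigma+2$. For $j\ge1$ we have $\log n_{j+1}\le\log n_j+\sigma n_j\le(1+\sigma)n_j$, and hence $\log(\beta n_{j+1})\le\beta n_j$. Iteration gives $\lambda_k\le\log(\beta n_1)\le S+2$, which is the first inequality.

Applying the first inequality to the chain $(n_j/n_1)_{j\ge1}$ gives $n_1\sigma\ge\lambda_{k-1}(N/n_1)-2$. Now $\lambda_1(N/n_1)\ge\lambda_1-\log n_1$, and the function $\lambda_1(\cdot)$ is nondecreasing and 1-Lipschitz. Thus $n_1\sigma\ge\lambda_{k-1}-\log n_1-2\ge\lambda_{k-1}-2n_1$, which gives the second inequality.

\subsection{Construction of a hierarchy}\label{A:upper}

Consider a hierarchy in which all modules are connected and the top modules, meaning the modules that are children of the root, have at most $N/2\e$ nodes. For the root, $\cL(0,c)\le c\log M$. For any other module, $\cL(b_u,c_u)\le c_u\log(\e dn_u)$. Equation~(\ref{identity}) then gives
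\begin{equation}
f\le\langle Z_\alpha\rangle+\frac{\log(2\e)}N\sum_{u\ \text{top}}i_u .
\end{equation}
The right-hand side decreases in each $i_u$, and $i_u\ge n_u-1$. Therefore,
\begin{equation}
f\le3+\Bigl\langle\log n_1+\sum_{j=1}^{h_\alpha-1}\Bigl[d-2+\frac{2+\log(n_{j+1}/n_j)}{n_j}\Bigr]\Bigr\rangle. \label{upper}
\end{equation}

The one-level hierarchy has $f=\psi(1)$, and $\psi$ increases for $k\ge\log^*N$. It thus suffices to treat $2\le k\le\log^*N$. Put $s_j=\lceil\lambda_j^2\rceil$ for $1\le j\le k-2$ and $s_{k-1}=\lceil\lambda_{k-1}\rceil$. Starting from the whole network, in step $j$ cut each current module into connected pieces with between $s_j$ and $ds_j$ nodes, as in Sec.~\ref{sec:least}. The result is a hierarchy with $k$ levels, in which $\log n_1\le\lambda_k+\log d+1$.

For a module created in step $j$, the fraction in Eq.~(\ref{upper}) is at most $(3+\log d+2\lambda_j)/s_j$. These bounds sum to $O(\log d)$, because $\sum_{j<\log^*N}1/\lambda_j=O(1)$. Hence $f\le\psi(k)+O(\log d)$, which is the upper bound in (a).

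\subsection{Subsets of a random regular network}\label{A:subsets}

Fix an absolute constant $A$ so large that $t\ge A\log d$ implies $8\log(dt)+2\le t/50$ for all $d\ge3$. A set of $n$ nodes is \emph{small} if $t=\log(N/n)\ge A\log d$. In this range, define
\begin{equation}
x(t)=\frac{\log(d-1)}{t-8\log(dt)},\qquad\text{so that}\qquad
\frac1t\le x(t)\le0.1,\quad (t+2)x(t)\le1.05\log(d-1). \label{x}
\end{equation}
Also put $g=\log N/(4\log d)$. With probability tending to one, the network has the following three properties.
\begin{enumerate}
\item[(P1)] At least $(d-\mu)n(1-n/N)$ links leave any set of $n$ nodes, where $0\le\mu\le0.95d$ and $\mu=O(\sqrt d)$.
\item[(P2)] Every small set of $n$ nodes spans at most $[1+x(t)]n$ links.
\item[(P3)] There are at most $N^{1/3}$ cycles of length at most $g$.
\end{enumerate}

The cut bound in (P1) holds whenever $\mu$ is an upper bound on the second adjacency eigenvalue \cite{AM}. With probability tending to one, this eigenvalue is at most $2\sqrt{d-1}+o(1)$ for each fixed $d\ge3$ \cite{Fri}, and it is $O(\sqrt d)$ uniformly for $d=O(N^{2/3})$ \cite{CGJ}. The second result gives $\mu\le0.95d$ for all but finitely many $d$, and the first covers the rest. In particular, the network is connected.

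For the other two properties we use McKay's switching argument \cite{McK}. Let $H$ be a fixed graph on some of the nodes, with $r$ links and degrees $\eta_\alpha\le d$. If $Q=dN-2r-2d(d+1)$ is positive, then
\begin{equation}
\Pr(H\text{ is a subgraph})\le Q^{-r}\prod_\alpha\frac{d!}{(d-\eta_\alpha)!}. \label{switch}
\end{equation}
Indeed, add the links of $H$ one at a time. Let $H'$, with degrees $\eta'$, consist of the links added so far, and let $vw$ be the next. In a network containing $H'$ and $vw$, there are at least $Q$ ordered links $v'w'$ outside $H$ such that $v'$ is neither equal nor adjacent to $v$, and $w'$ is neither equal nor adjacent to $w$. Replacing $vw,v'w'$ by $vv',ww'$ gives a simple regular network containing $H'$, and each such network arises at most $(d-\eta'_v)(d-\eta'_w)$ times. Multiplying the resulting bounds on the conditional probabilities gives Eq.~(\ref{switch}).

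For $r\le g$ we have $Q\ge(d-1)N$, so the expected number of $r$-cycles is at most $d^r$. The sum over $r\le g$ is at most $2N^{1/4}$, and Markov's inequality gives (P3).

Suppose that a small set of $n$ nodes violates (P2), and put $m=\lfloor x(t)n\rfloor+1$, so that $n/m\le1/x(t)\le t$. Within this set, take a minimal subgraph with at least $m$ more links than nodes. It has $n'\le n$ nodes, exactly $r=n'+m\le dn/2$ links, and minimum degree at least two. There are at most $2^rr!/\prod_\alpha\eta_\alpha!$ graphs on a given node set with given degrees. Moreover, summing over degree sequences with $\eta_\alpha\ge2$ and $\sum_\alpha\eta_\alpha=2r$,
\begin{equation}
\sum_\eta\prod_\alpha\binom d{\eta_\alpha}\le\binom d2^{n'}\binom{(d-2)n'}{2m}\le\binom d2^{n'}\Bigl(\frac{\e dt}2\Bigr)^{2m}.
\end{equation}
The first inequality follows by choosing two of the $d$ link ends at each node and then $2m$ further ends. Next, $Q\ge dN(1-3d2^{-t})$, $r\le(1+t)m$, and $3d(1+t)2^{-t}\le1/2$, so that $Q^{-r}\le2^m(dN)^{-r}$. Finally, $r!/n'!\le(dn/2)^m$. For given $n$ and $n'$, the expected number of such subgraphs is therefore at most
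\begin{equation}
\frac{N^{n'}}{n'!}\binom d2^{n'}\Bigl(\frac{\e dt}2\Bigr)^{2m}\frac{2^rr!\,2^m}{(dN)^r}
\le(d-1)^{n}\Bigl[2^{1-t}\Bigl(\frac{\e dt}2\Bigr)^2\Bigr]^m\le t^{-6m},
\end{equation}
where the last step uses $(d-1)^n\le(d-1)^{m/x(t)}=[2^t(dt)^{-8}]^m$.

It remains to sum over $n'\le n$. For $n\le(\log N)^2$ we have $t\ge\frac12\log N$, and these terms contribute $O((\log N)^{-2})$. For larger $n$ we have $m\ge n/t\ge\log N$, and these terms contribute at most $N^2\cdot N^{-6}$. This proves (P2).

\subsection{Lower bound for an arbitrary tree}\label{A:lower}

Assume (P1)--(P3), and take any centered module tree. A node is \emph{exceptional} if it lies in a module that has at most $g$ nodes and spans a cycle, and \emph{ordinary} otherwise. The maximal such modules are disjoint, so there are at most $gN^{1/3}$ exceptional nodes. Put $\kappa=1/40$ for $d\ge4$ and $\kappa=0$ for $d=3$.

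We will assign to each node an integer $1\le k_\alpha\le h_\alpha$ and a number $S_\alpha$ such that
\begin{equation}
f\ge\bigl\langle(d-2)(k_\alpha-1)+S_\alpha+\kappa d(h_\alpha-k_\alpha)\bigr\rangle-O(\log d). \label{lower}
\end{equation}
For an exceptional node, $k_\alpha=1$ and $S_\alpha=0$. For an ordinary node, $S_\alpha$ is the sum (\ref{S}) of a chain with $k_\alpha$ steps. Furthermore, an ordinary node has $k_\alpha\ge2$ exactly when its parent is small, and then $n_1$ is the size of that parent.

First, we dissolve all modules below the root that are not small, from the top down. For such a module, $\nu=n_u/N$ lies in $(d^{-A},1/2]$, and (P1) gives
\begin{equation}
b_u\ge\frac{(d-\mu)n_u}2\ge\frac{dn_u}{40},\qquad i_u\le\frac{(d\nu+\mu)n_u}2,\qquad \frac M{b_u}\le\frac d{(d-\mu)\nu}\le20d^A.
\end{equation}
By Eq.~(\ref{dissolve}), dissolving it changes $F$ by at most
\begin{equation}
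dn_u\Bigl[-\frac12+\frac\nu2\log\frac1\nu+O\Bigl(\frac{\log d}{\sqrt d}\Bigr)\Bigr]. \label{large}
\end{equation}
Since $\nu\log(1/\nu)<0.54$, this is at most $-dn_u/40$ once $d$ exceeds an absolute constant $d_0$. For $d\le d_0$, the change is at most $-dn_u/40+O(c_u)$, and $\sum_uc_u=M=O(N)$. In both cases,
\begin{equation}
f\ge f'+\frac d{40}\langle h_\alpha-h'_\alpha\rangle-O(1), \label{step1}
\end{equation}
where primes refer to the resulting tree.

Second, we pass to the sum over nodes. Every remaining module below the root is small, so $i_u\le1.1n_u$ and $b_u\ge(d-2.2)n_u\ge dn_u/4$. Equation~(\ref{L1}) gives $\cL(b_u,c_u)\ge c_u\log(dn_u/2)$. For the root, $M-c\le1.1N$, and hence $c\log c\ge c\log M-(M-c)\log\e\ge c\log M-2N$. By Eq.~(\ref{identity}),
\begin{equation}
f'\ge\langle Z'_\alpha\rangle-2. \label{step2}
\end{equation}

Third, we bound $Z'_\alpha$. Write $h'=h'_\alpha$, let $n_0,\dots,n_{h'}$ be the chain of $\alpha$ in the new tree, and put $t_j=\log(N/n_j)$. By (P2) and Eq.~(\ref{x}), for $1\le j<h'$,
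\begin{equation}
z_j\ge d-2-x(t_j)(t_j-t_{j+1}+2)\ge d-2-1.05\log(d-1). \label{zj}
\end{equation}
For $d\ge4$ we have $\log(d-1)\le0.8(d-2)$, so $z_j\ge0.16(d-2)\ge\kappa d$. For $d=3$, the middle expression in Eq.~(\ref{zj}) equals
\begin{equation}
\frac{t_{j+1}-2-8\log(3t_j)}{t_j-8\log(3t_j)}.
\end{equation}
It is negative only if $t_{j+1}\le t_j/50$, and it is then at least $-O(t_j^{-1}\log t_j)$. Along the indices where this happens, $t_j$ decreases geometrically, so the negative terms have a bounded sum. Consequently, for all $d\ge3$ and every set $J$ of indices,
\begin{equation}
\sum_{j\in J}z_j\ge\kappa d|J|-O(1). \label{J}
\end{equation}
For an exceptional node, we use just the resulting bound $Z'_\alpha\ge\kappa d(h'-1)-O(1)$.

For an ordinary node, let $a\ge1$ be the first index with $n_a>g$. The modules with $1\le j<a$ span forests, so $1-\rho_j\ge1/n_j$ and
\begin{equation}
\log n_1+\sum_{j=1}^{a-1}z_j\ge(d-2)(a-1)+\sum_{j=0}^{a-1}\frac1{n_j}\log\frac{n_{j+1}}{n_j}.
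\end{equation}
If $a=h'$, we take the whole chain and set $k_\alpha=a$. If $a<h'$, we take the chain $n_0,\dots,n_a,N$ and set $k_\alpha=a+1$. Its last step contributes at most $(\log N)/g=4\log d$ to $S_\alpha$. We then bound $z_a$ by Eq.~(\ref{zj}), and the remaining $h'-k_\alpha$ terms by Eq.~(\ref{J}). In either case,
\begin{equation}
Z'_\alpha\ge(d-2)(k_\alpha-1)+S_\alpha+\kappa d(h'-k_\alpha)-O(\log d).
\end{equation}
Together with Eqs.~(\ref{step1}) and (\ref{step2}), this proves Eq.~(\ref{lower}).

\subsection{Description length and depth of the optimum}\label{A:finish}

We insert the first inequality of Eq.~(\ref{tower}) into Eq.~(\ref{lower}). The exceptional nodes cause an error of at most $gN^{-2/3}\log N=o(1)$. Every centered tree thus satisfies
\begin{equation}
f\ge\bigl\langle\psi(k_\alpha)+\kappa d(h_\alpha-k_\alpha)\bigr\rangle-O(\log d). \label{psi}
\end{equation}
The increments
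\begin{equation}
\psi(k+1)-\psi(k)=d-2-(\lambda_k-\lambda_{k+1}) \label{increment}
\end{equation}
are nondecreasing in $k$, because $y-\lambda_1(y)$ is nondecreasing for $y\ge1$. Hence $\psi$, interpolated linearly, is convex.

To finish (a), center a hierarchy with at most $D$ levels. Centering does not increase the mean depth, so $\langle k_\alpha\rangle\le D$. Jensen's inequality gives $\langle\psi(k_\alpha)\rangle\ge\min_{k\le D}\psi(k)$, and Eq.~(\ref{psi}) gives the lower bound.

For (b), put $\psi^*=\min_k\psi(k)$. By Eq.~(\ref{psi}) and Sec.~\ref{A:upper}, a centered optimum satisfies
\begin{equation}
\Bigl\langle\psi(k_\alpha)-\psi^*+\frac d{40}(h_\alpha-k_\alpha)\Bigr\rangle=O(\log d). \label{stable}
\end{equation}
For $k\ge k^*+1$ we have $\lambda_k\le\log d$, so the increment (\ref{increment}) is at least $d-1-\log d\ge d/4$. For $k\le k^*-2$ we have $\lambda_k>2^d$, so the increment is at most $2d-2-2^d\le-d$. Therefore $\psi(k)-\psi^*\ge(d/4)(|k-k^*|-1)$, and Eq.~(\ref{stable}) gives $\langle|h_\alpha-k^*|\rangle=O(1)$. This proves Eq.~(\ref{depth}) when $\delta<2\log(2d)$.

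If $\delta\ge2\log(2d)$, we use $\delta\le d$. The increment is at least $\delta-2\ge\delta/2$ for $k\ge k^*$, and at most $-\delta+\log(2d)\le-\delta/2$ for $k<k^*$. Thus $\psi(k)-\psi^*\ge(\delta/2)|k-k^*|$, and Eq.~(\ref{stable}) again gives Eq.~(\ref{depth}).

For (c), center any hierarchy with more than one level, and dissolve the modules below the root from the top down. Since $d\ge\log N>d_0$, dissolving a module that is not small strictly lowers $F$, by Eq.~(\ref{large}). For a small module, $M/b_u\le2^{t+1}$ with $t\le\log N$. By Eqs.~(\ref{dissolve}) and (\ref{x}), the change is at most
\begin{equation}
n_u\bigl\{-(d-2.2)+[1+x(t)](t+1)\bigr\}\le n_u\bigl(-d+\log N+1.05\log d+3.2\bigr)<0.
\end{equation}
The process ends with the one-level hierarchy, which is therefore the unique optimum.

\subsection{Randomly interconnected cliques}\label{A:cliques}

Here $d$, $D$, and $\theta$ are fixed, and implied constants may depend on them. Put $\Lambda=\lambda_{D-1}$, which tends to infinity. The hierarchies that keep the cliques intact correspond to the hierarchies of the underlying $d$-regular network, and we continue to count nodes and links in that network. The only change in $F$ is that $c_u$ increases by $l\,n_u$ for each finest module. With $y=b_u+c_u\le dn_u$, this adds
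\begin{equation}
\cL(y,l\,n_u)=l\,n_u\log(l\,n_u)+l\,n_u\log\Bigl(1+\frac y{l\,n_u}\Bigr)+y\log\Bigl(1+\frac{l\,n_u}y\Bigr).
\end{equation}
The last two terms are $O(n_u\log l)$. Let $s_\alpha$ be the size of the finest module of $\alpha$. Up to a constant that does not depend on the hierarchy and a uniform error $o(1)$, the new objective divided by $N\Lambda$ is
\begin{equation}
\Phi=\frac{f+l\langle\log s_\alpha\rangle}{\Lambda}.
\end{equation}

Let $s$ minimize Eq.~(\ref{phi}), with value $\phi^*$. For fixed $d\ge3$, a random $d$-regular network has a Hamilton cycle with probability tending to one \cite{RW}. Cut this cycle into arcs of $s$ nodes, letting one arc absorb the remainder, and use them as the finest modules. Group them into nested arcs so that the modules $j$ steps below the root have $\Theta(\lambda_j)$ nodes, for $j\le D-2$. Equation~(\ref{upper}) gives $f\le\Lambda/s+O(1)$. Every minimizer consequently has $\Phi\le\phi^*+o(1)$.

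Now center a minimizer and apply Eq.~(\ref{lower}). Centering alters a finest module only if that module has more than $N/2$ nodes and becomes the root. For an ordinary node with $k_\alpha\ge2$, we therefore have $n_1=s_\alpha$, and Eq.~(\ref{tower}) gives $S_\alpha\ge\lambda_{k_\alpha-1}/s_\alpha-O(1)$. The same bound holds if $k_\alpha=1$, since then $s_\alpha>d^{-A}N$. Define
\begin{equation}
w_\alpha=\frac l\Lambda\log s_\alpha+\frac{\lambda_{k_\alpha-1}}{\Lambda s_\alpha}
\end{equation}
for ordinary nodes and $w_\alpha=0$ for exceptional nodes. Then $w_\alpha\ge0$ and
\begin{equation}
\langle w_\alpha\rangle\le\Phi+o(1)\le\phi^*+o(1). \label{w}
\end{equation}

If $\alpha$ is ordinary and $k_\alpha<D$, then $\lambda_{k_\alpha-1}\ge2^\Lambda$. Comparing $s_\alpha$ with $2^{\Lambda/2}$ shows that $w_\alpha\ge\min\{l/2,2^{\Lambda/2}/\Lambda\}\to\infty$. By Eq.~(\ref{w}), only $o(N)$ nodes have $k_\alpha<D$. Since $k_\alpha\ge1$ and $\langle k_\alpha\rangle\le D$, only $o(N)$ nodes have $k_\alpha>D$.

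All other nodes have $w_\alpha=(l/\Lambda)\log s_\alpha+1/s_\alpha$, with $l/\Lambda\to\theta$. This is at least $\phi^*-o(1)$. Because $\phi(s)\to\infty$ as $s\to\infty$, it exceeds $\phi^*$ by a fixed positive amount whenever $s_\alpha$ does not minimize $\phi$. Equation~(\ref{w}) allows this for only $o(N)$ nodes, which proves the statement in Sec.~\ref{sec:resolution}.

\end{document}
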